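# A three-copy proof of entanglement-induced quantum learning advantages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Deng found a translation task that an entangled model solves with a constant number of parameters, while communication-bounded classical models need linear size to score even $2^{-o(n)}$. The separation survives constant noise. Its proof rests on a concentration theorem for the parallel repetition of general games. We replace that theorem with one short counting argument: run one half of the classical model on three independent inputs, and inspect the positions where the three answers fill a whole magic square. The noiseless separation then follows from the convexity of $t^3$ and a parity check. The noisy one needs only a binomial tail bound in addition. The proof keeps the original tasks and models, gives explicit constants, and covers the full stated noise range.

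## I. Introduction

Few separations between quantum and classical learning models are both unconditional and robust to noise. Zhao and Deng [1] obtained one by writing $n$ copies of the Mermin–Peres magic square game [2,3] as a sequence translation task. The difficult part is the classical bound. Without noise, one must show that isolated players almost never win all $n$ games. With noise, one must show that they almost never keep their fraction of losses a constant below the single-game rate $1/16$.

Ref. [1] takes both facts from Rao's concentration theorem [4], which builds on the conditioning and correlated sampling arguments of Raz and Holenstein [5,6]. Related communication bounds [7–9] also rely on this machinery. Simpler bounds for repeated magic squares appear in Ref. [10], but they require a large constant success probability. Combinatorial proofs of parallel repetition are known for independent questions [11–13], and recently for all games through player cloning and the Hales–Jewett theorem [14]. These concern winning every game, so they cover the noiseless case but do not supply the threshold $1/16$.

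In this work, we derive both separations from a single lemma that compares the classical score with two binomial tails. The proof is simpler than earlier ones in three respects. First, it uses no repetition theorem, entropy, or correlated sampling. Second, it copies one player in one step, with no iteration or Ramsey argument. Third, the same three copies already give the sharp threshold, so noise requires no separate theory.

Several ingredients are old. The convexity step is that of Kővári, Sós and Turán [15], and the noiseless case of our lemma is a one-step instance of the method of Refs. [11–14]. Turning several copies of a party into a table of answers is familiar from symmetric extensions [16]. The removal of communication is the message-guessing argument of Refs. [1,7], and the quantum gates come from Ref. [17]. Our addition is that the positions where the table is complete form an unbiased sample of each copy's losses. Estimating an error rate by random spot checks is standard, but we know of no earlier use of it to obtain the sharp threshold from cloning.

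## II. Results

### A. Framework and models

We use the setting of Ref. [1]. The input is a uniformly random string of $4n$ bits. Reading each pair of bits as a number, we write its two halves as $u,v\in\{0,1,2,3\}^n$. The output also has $4n$ bits, and its halves $a,b$ consist of $n$ pairs each. Append a third bit to each pair so that

$$a_i=(a_i(1),a_i(2),a_i(3))\ \text{has odd parity},\qquad b_i=(b_i(1),b_i(2),b_i(3))\ \text{has even parity}.$$

We regard $a_i$ as column $u_i$ and $b_i$ as row $v_i$ of a $3\times3$ square. Position $i$ is *lost* if

$$u_i\neq0,\qquad v_i\neq0,\qquad a_i(v_i)\neq b_i(u_i).$$

Let $L$ be the number of lost positions. On the task with *tolerance* $\theta$, a model $\mathcal M$ has score $S(\mathcal M)=\mathbb P[L\le\theta n]$. The magic square translation task $R$ has tolerance zero.

The quantum model shares two Bell pairs between the halves at each position $i$. It applies two-qubit gates $U_{u_i}$ and $V_{v_i}$ to the two sides and measures in the computational basis. The same eight gates serve all positions, so the model has $O(1)$ parameters and depth. Noise of strength $p$ means that after each gate, including those preparing the Bell pairs, each qubit of that gate independently suffers an $X$, $Y$ or $Z$ error, each with probability $p/3$.

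A classical model has *communication capacity* $c$ if its output can be written as

$$a=f(u,m,r),\qquad b=g(v,m,r),\qquad m=m(u,v,r)\in\{0,1\}^c. \tag{1}$$

Here $f,g,m$ are arbitrary functions, and $r$ is shared randomness independent of the input. A model of size $d$ is *communication-bounded* if $c=O(d)$. The main examples are autoregressive and encoder-decoder models at finite precision. For these, $m$ is the state passed across the middle of the sequence or the latent vector, respectively.

### B. Quantum advantage in inference

The first result is Theorem 1 of Ref. [1], with an explicit rate.

**Theorem 1 (Noiseless separation).** *On the task $R$, a quantum model $\mathcal M_Q$ with $O(1)$ parameters and $2n$ Bell pairs has score $1$. Every classical model $\mathcal M_C$ of communication capacity $c$ satisfies*

$$S(\mathcal M_C)\le 2^c\left(\frac{125}{128}\right)^{n/3}\le 2^{\,c-n/88}.$$

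*Hence a communication-bounded classical model with score at least $2^{-o(n)}$ has size $\Omega(n)$.*

For the noisy case, put $q(p)=\frac9{16}\left[1-(1-p)^{10}\right]$.

**Theorem 2 (Noisy separation).** *Fix $p$ and $\theta$ with $q(p)<\theta<1/16$, and let $\delta=1/16-\theta$. On the task with tolerance $\theta$, the model $\mathcal M_Q$ under noise of strength $p$ and every classical model of communication capacity $c$ satisfy*

$$S(\mathcal M_Q)\ge 1-e^{-2(\theta-q(p))^2n},\qquad S(\mathcal M_C)\le 2^{\,c+1}e^{-\delta^2n/43}.$$

*Hence the quantum score is $1-2^{-\Omega(n)}$, while a communication-bounded classical model with score at least $2^{-o(n)}$ has size $\Omega(n)$.*

This contains Theorem 2 of Ref. [1], which asserts that such a task exists for each $p\le p^\star=1-(15/16)^{1/10}\approx0.0064$. For $p<p^\star$, the task $R_p$ used there has tolerance

$$\theta_p=\tfrac12\left[\tfrac1{16}+1-(1-p)^{10}\right],$$

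which lies strictly between $q(p)$ and $1/16$. Since $q(p^\star)=9/256<1/20$, the single tolerance $1/20$ also works for all $p\le p^\star$, including the endpoint. A suitable tolerance exists whenever $p<1-(8/9)^{1/10}\approx0.0117$.

### C. Quantum advantage in training

For completeness, we also give a short proof of the training guarantee. As in Ref. [1], the data are generated by the noiseless $\mathcal M_Q$ on uniform inputs, and the learner chooses among Clifford gates. Each data point consists of $n$ eight-bit *records*, one per position.

**Theorem 3 (Training).** *There is an algorithm that reads $2048$ records, runs in constant time, and with probability at least $2/3$ returns a model with the same input-output distribution as $\mathcal M_Q$.*

## III. Discussion

The lower bound uses the fact that a classical function can be evaluated on three inputs while the other player's answer stays fixed. The quantum model escapes because its share of the Bell pairs cannot be copied.

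The threshold $1/16$ is sharp. Fix a square with three even rows and two odd columns, and let the column player change one entry of the remaining column. Using this strategy at every position gives $L\sim\mathrm{Bin}(n,1/16)$ without communication. This example also shows that the order $\delta^2$ in the exponent of Theorem 2 cannot be improved.

We have not optimized the numerical constants. The argument uses the independence of $u$ and $v$, so it does not replace Rao's theorem for games with correlated questions.

## IV. Methods

This section contains the complete proofs. The only outside estimate is Hoeffding's inequality [18], which Theorem 1 does not need. For $W\sim\mathrm{Bin}(N,s)$ with $N\ge1$, and for $t\ge0$, it states that

$$\mathbb P[W\ge Ns+t]\le e^{-2t^2/N},\qquad \mathbb P[W\le Ns-t]\le e^{-2t^2/N}. \tag{2}$$

### A. Inference advantage

**The quantum model.** Consider the Mermin–Peres observables:

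| | $u_i=1$ | $u_i=2$ | $u_i=3$ |
|---|---|---|---|
| $v_i=1$ | $X_1$ | $X_2$ | $X_1X_2$ |
| $v_i=2$ | $Z_2$ | $Z_1$ | $Z_1Z_2$ |
| $v_i=3$ | $-X_1Z_2$ | $-Z_1X_2$ | $Y_1Y_2$ |

The entries of each column commute and multiply to $-I$. Those of each row commute and multiply to $I$. Define $\mathcal M_Q$ by $U_0=V_0=I$ and

$$(U_1,U_2,U_3)=(H_1,\ H_1\,\mathrm{SWAP},\ H_1\,\mathrm{CNOT}_{1\to2}),$$

$$(V_1,V_2,V_3)=(H_1H_2,\ \mathrm{SWAP},\ H_1H_2\,\mathrm{CZ}\,Z_1Z_2).$$

For $j=1,2$ and $k=1,2,3$, the operator $U_k^\dagger Z_jU_k$ is entry $j$ of column $k$, and $V_k^\dagger Z_jV_k$ is entry $j$ of row $k$. Thus, on nonzero questions, $a_i$ and $b_i$ are the outcomes of measuring column $u_i$ and row $v_i$. The product rules account for the appended bits.

The common entry $O$ is real and symmetric. On the two Bell pairs $|\Phi\rangle=\frac12\sum_{z\in\{0,1\}^2}|z\rangle|z\rangle$, we therefore have

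$$\langle\Phi|O\otimes O|\Phi\rangle=\tfrac14\operatorname{tr}(OO^{\mathsf T})=1.$$

The two outcomes agree, so without noise no position is ever lost.

**The classical bound.** Both separations follow from the next lemma.

**Lemma (Three copies).** *Let $a=f(u)$ and $b=g(v)$ for arbitrary functions $f,g$. For every integer $\ell\ge0$ and every real $\tau\ge0$,*

$$\mathbb P[L\le\ell]^3\ \le\ \mathbb P\big[\mathrm{Bin}(n,\tfrac3{128})\le3\tau\big]+3\,\mathbb P\big[\mathrm{Bin}(\ell,\tfrac18)>\tau\big]. \tag{3}$$

*Proof.* Draw $u,v^1,v^2,v^3$ independently and uniformly from $\{0,1,2,3\}^n$. Let $L_k$ be the number of positions lost on input $(u,v^k)$, and let $E$ be the event that $L_1,L_2,L_3\le\ell$. By convexity,

$$\mathbb P[E]=\mathbb E_u\big[\mathbb P[L\le\ell\mid u]^3\big]\ge\mathbb P[L\le\ell]^3.$$

Call position $i$ *complete* if $\{v_i^1,v_i^2,v_i^3\}=\{1,2,3\}$. Positions are complete independently, each with probability $6/64$. At a complete position, placing $g(v^k)_i$ in row $v_i^k$ for $k=1,2,3$ fills a square. All its rows are even, so some column is even. Call $i$ a *trap* if it is complete and $u_i$ is the index of the first even column.

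The squares depend only on $v^1,v^2,v^3$. Given these strings, each complete position is a trap independently with probability $1/4$. The number $T$ of traps therefore satisfies

$$T\sim\mathrm{Bin}(n,3/128).$$

Let $C_k$ count the complete positions lost on input $(u,v^k)$. At a trap, the odd triple $f(u)_i$ differs from the even column $u_i$ in some row. The copy that supplied this row loses position $i$. Hence

$$T\le C_1+C_2+C_3.$$

Now condition on $(u,v^k)$, which fixes the $L_k$ positions lost by copy $k$. Each of them has $v_i^k\ne0$, and is complete exactly when the other two copies receive the two remaining rows. These events are independent and have probability $2/16$ each. So, conditionally,

$$C_k\sim\mathrm{Bin}(L_k,1/8).$$

On $E$, either $T\le3\tau$, or some $k$ has both $L_k\le\ell$ and $C_k>\tau$. A union bound gives (3). $\square$

Communication costs only a factor $2^c$. To see this, fix $r$ in (1). Each constant message $\mu\in\{0,1\}^c$ gives a pair $f(\cdot,\mu,r),\,g(\cdot,\mu,r)$ to which the lemma applies. Whenever the model succeeds on $(u,v)$, so does the pair with $\mu=m(u,v,r)$. Summing over $\mu$ and averaging over $r$ gives, for $\ell=\lfloor\theta n\rfloor$,

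$$S(\mathcal M_C)\le2^c\Big(\mathbb P\big[\mathrm{Bin}(n,\tfrac3{128})\le3\tau\big]+3\,\mathbb P\big[\mathrm{Bin}(\ell,\tfrac18)>\tau\big]\Big)^{1/3}. \tag{4}$$

*Proof of Theorem 1.* The quantum claim was checked above. Setting $\ell=\tau=0$ in (4) gives $S(\mathcal M_C)\le2^c(125/128)^{n/3}$, and $\frac13\log_2(128/125)>1/88$. A score of at least $2^{-o(n)}$ thus forces $c\ge n/88-o(n)$. Since $c=O(d)$, we get $d=\Omega(n)$. $\square$

*Proof of Theorem 2.* Each position of $\mathcal M_Q$ uses two Hadamard gates and two CNOT gates to prepare its Bell pairs, followed by $U_{u_i}$ and $V_{v_i}$. There are therefore $2+4+4=10$ error locations. A loss requires two nonzero questions and at least one error, so its probability is at most $q(p)$. Positions are independent and identically distributed, and (2) gives the quantum bound.

For the classical bound, take $\tau=(1/128-\delta/16)n>0$ in (4). Then

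$$\frac{3n}{128}-3\tau=\frac{3\delta n}{16},\qquad \tau-\frac{\ell}{8}\ge\frac{\delta n}{16},\qquad \ell\le\frac n{16}.$$

Apply (2) to the two tails, noting that the second vanishes if $\ell=0$. This gives

$$S(\mathcal M_C)\le2^c\left(e^{-9\delta^2n/128}+3e^{-\delta^2n/8}\right)^{1/3}\le2^{\,c+1}e^{-\delta^2n/43}.$$

As $\delta>0$ is fixed, a score of at least $2^{-o(n)}$ forces $c=\Omega(n)$, and hence $d=\Omega(n)$. $\square$

### B. Training advantage

*Proof of Theorem 3.* Measuring a stabilizer state in the computational basis gives a distribution that is uniform on its support [19]. For a Clifford model, the set of possible records therefore determines the input-output distribution. Each possible record has probability at least $\frac1{16}\cdot\frac1{16}$.

The records are independent and take at most $256$ values. The probability that some possible record is missing among $2048$ of them is thus at most $256e^{-8}<1/3$.

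The algorithm goes through the finitely many choices of eight two-qubit Clifford gates, up to phase. It returns the first whose set of possible records equals the observed set. If no record is missing, such a choice exists and has the same distribution as $\mathcal M_Q$. The running time does not depend on $n$. $\square$
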